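# Worst-Case Model Size of Forward Selection with Categorial Effect Modifiers in Nearly Orthogonal Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Oelker, Gertheiss and Tutz (2012) proposed a forward search for varying-coefficient models that splits one group of categories per step. We ask how many degrees of freedom it spends when each true coefficient function takes at most two values. We work in the large sample limit, for Gaussian responses or for generalized linear models with shrinking effects. In orthogonal designs the number does not grow with the number $k$ of categories. Suppose instead that the normalized Gram matrix is within spectral distance $\rho$ of the identity. For every $\rho\in(0,1)$ we construct balanced designs, with two covariates and two different effect modifiers, in which the number grows like a power of $k$. We also prove an upper bound, and both exponents are $(1+o(1))/\log_2(1/\rho)$ as $\rho\to0$. Such growth is impossible if there is one common effect modifier that is independent of the covariates.

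**Keywords:** Categorial Predictors, Forward Selection, Greedy Algorithms, Triangular Truncation, Varying-Coefficient Models

## 1 Introduction

With categorial variables, model selection includes deciding which categories share an effect. We consider varying-coefficient models (Hastie and Tibshirani, 1993) with predictor

$$\eta=\sum_{j=0}^p x_j\sum_{r=1}^{k_j}\beta_{jr}I(u_j=r),\qquad x_0=1, \tag{1}$$

where $u_j$ is a nominal effect modifier with $k_j$ levels. Oelker et al. (2012) gave two selection methods for this model. The first is an adaptive fusion penalty, for which they derived oracle properties. The second is a forward search that splits groups of levels as long as AIC or BIC improves. They assessed the search empirically only.

The search never reverses a split. It is therefore natural to ask how large the model has become by the time it contains the truth. For ordinary variable selection the answer is reassuring. In well-conditioned designs, forward regression reduces the residual of a sparse signal geometrically (Natarajan, 1995). Under a restricted isometry condition, orthogonal matching pursuit represents an $s$-sparse signal exactly after $O(s)$ steps, whatever the number of variables (Zhang, 2011; Cohen et al., 2017).

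For categorial variables, guarantees exist for penalties (Bondell and Reich, 2009; Gertheiss and Tutz, 2012; Stokell et al., 2021), for backward merging (Maj-Kańska et al., 2015) and for exact combinatorial optimization (Behdin et al., 2026). Greedy splitting is also used in tree-structured clustering (Berger and Tutz, 2018). The closest analysis we know is that of Kearns and Mansour (1999), who showed that the impurity of a top-down decision tree decays polynomially under a weak learning assumption. We are not aware of bounds on the size of the model selected by splitting in (1).

We show that the guarantees for ordinary variable selection do not carry over. A slightly wrong split replaces one cluster that needs splitting by two, and arbitrarily weak correlation can sustain this process. The search is defined in Section 2, where upper and lower bounds are stated. Section 3 gives cases in which the model size stays bounded. Proofs are in the Appendix.

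## 2 Forward Selection

A model divides the levels of each coefficient $\beta_j$ into *classes*: a possibly empty *zero class*, on which $\beta_j$ vanishes, and *clusters*, on each of which $\beta_j$ is constant. We identify a model with the corresponding subspace $\mathcal M$. Its dimension, or degrees of freedom, is the number of clusters.

The search starts from the model $\mathcal M_0$ with a constant intercept only. An *admissible step* either turns a non-empty subset of a zero class into a new cluster, or cuts a cluster in two. The step with the largest maximized likelihood is taken, provided it improves the information criterion.

Observations are independent and identically distributed, with bounded covariates. Let $\Sigma$ be the second moment matrix of the regressors $x_jI(u_j=r)$. We assume that $\Sigma$ is positive definite and write $D$ for its diagonal. The design is called *$\rho$-orthogonal* if, in spectral norm,

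$$\|D^{-1/2}\Sigma D^{-1/2}-I\|\le\rho .$$

### 2.1 Large Sample Behavior

For a coefficient vector $\beta^*$ define

$$R(\mathcal M)=\min_{\beta\in\mathcal M}(\beta-\beta^*)^T\Sigma(\beta-\beta^*).$$

A *population path* is a sequence $\mathcal M_0\subset\dots\subset\mathcal M_T$ in which every step minimizes $R$ among the admissible steps, and $\mathcal M_T$ is the first model that contains $\beta^*$. Ties may be broken arbitrarily. The final model has $T+1$ degrees of freedom.

We let the sample size $n$ grow for a fixed design distribution and known dispersion. The true coefficient vector is $a_n\beta^*$, and one of the following holds.

- **(G)** The model is the Gaussian linear model and $a_n=1$.
- **(L)** The model is a generalized linear model whose log-likelihood is smooth and concave in $\eta$, with positive Fisher information at $\eta=0$. Moreover, $a_n\to0$ and $na_n^2/\log n\to\infty$.

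**Proposition 1** *Under (G) or (L), with probability tending to one, the search with BIC follows a population path and stops at its end. The search with AIC follows a population path at least to its end.*

### 2.2 Size of the Selected Model

It remains to study $T$. For $\beta^*\ne0$, let $\delta$ be the smallest non-zero number among all $|\beta^*_{jr}|$ and $|\beta^*_{jr}-\beta^*_{js}|$. Let $d_{\min}$ be the smallest diagonal entry of $\Sigma$, and put

$$\Lambda=\frac{\beta^{*T}D\beta^*}{\delta^2d_{\min}},\qquad \ell=\log_2(1/\rho).$$

For balanced levels, fixed $p$ and fixed coefficient values, $\Lambda$ is at most of the order of the number of levels.

**Proposition 2** *Suppose the design is $\rho$-orthogonal and each $\beta_j^*$ takes at most two values. Then every population path satisfies the following bounds.*

*(a) For $\rho<1$, we have $T\le C(p,\rho)\,\Lambda^{1/(2-\rho)}$.*

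*(b) There are absolute constants $C$ and $\rho_0>0$ such that, for $0<\rho\le\rho_0$,*

$$T\le C(p,\rho)\,\Lambda^{1/(\ell-2\log_2\ell-C)}.$$

Part (a) combines the arguments of Natarajan (1995) and Kearns and Mansour (1999). Its exponent never falls below $1/2$. Part (b) needs a different argument, which treats many steps at once. Its exponent tends to zero with $\rho$, but very slowly. The next result shows that this is the true behavior.

**Proposition 3** *There is an absolute constant $C$ with the following property. For every $\rho\in(0,1)$ and all $k\ge k_0(\rho)$, there exist a $\rho$-orthogonal design for the predictor*

$$\eta=\beta_0+x_1\beta_1(u_1)+x_2\beta_2(u_2) \tag{2}$$

*and a vector $\beta^*$ with entries in $\{0,1\}$ such that*

*(a) $u_1$ and $u_2$ are independent and uniform on $k$ levels, and $\mathbb E(x_j^2\mid u_j)=1$;*

*(b) all population paths have at least $c(\rho)\,k^{1/(\ell+C)}$ steps, where $c(\rho)>0$, and they agree on these steps.*

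Let $\mathcal N(k,\rho)$ be the largest value of $T+1$ for predictor (2). The maximum is over all $\rho$-orthogonal designs with property (a), all $\beta^*$ with entries in $\{0,1\}$, and all population paths. In this class $\Lambda\le3k$. For $\rho\le\rho_0$ and large $k$, Propositions 2 and 3 therefore give our main result:

$$c(\rho)\,k^{1/(\ell+C)}\;\le\;\mathcal N(k,\rho)\;\le\;C(\rho)\,k^{1/(\ell-2\log_2\ell-C)}. \tag{3}$$

The true model has at most three degrees of freedom. The excess affects estimation, too. Under (G), in the designs of Proposition 3, the selected model contains both $\beta^*$ and a fixed subspace of dimension $d\ge c(\rho)k^{1/(\ell+C)}$, with probability tending to one. The sum of squared errors of the fitted means is then at least a $\sigma^2\chi^2_d$ variable, compared with $\sigma^2\chi^2_3$ in the true model.

The leading term $\ell$ in (3) is not what a first calculation suggests. At any time, correlation perturbs the residual by a vector carrying at most about a fraction $\rho^2$ of its squared norm. One might expect each doubling of the number of clusters to multiply the squared residual by about $\rho^2$, which would give $2\ell$ in place of $\ell$.

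But clusters are split one after another, and a design can concentrate the perturbation on whichever cluster is next. This is possible because the triangular part of a matrix can have much larger norm than the matrix itself (Kwapień and Pełczyński, 1970). Oswald (1994) used the same fact in a worst-case analysis of relaxation methods. It governs both of our bounds.

## 3 Special Cases: Orthogonality and a Common Effect Modifier

In the simulations of Oelker et al. (2012), all coefficients have the same effect modifier, and it is drawn independently of the covariates. In that setting the growth in (3) cannot occur.

**Proposition 4** *The following statements hold on every population path.*

*(a) If $\Sigma$ is diagonal, two levels of a coefficient with the same true value are never separated.*

*(b) Suppose $u_0=\dots=u_p=u$ and $u$ is independent of $(x_1,\dots,x_p)$. Then two levels $r,s$ with $\beta^*_{jr}=\beta^*_{js}$ for all $j$ are never separated.*

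If each $\beta_j^*$ takes at most two values, the final model thus has at most $2(p+1)$ degrees of freedom in case (a). It has at most $(p+1)2^{p+1}$ in case (b), however strongly the covariates are correlated.

## 4 Summary and Discussion

We studied forward selection by splitting in the large sample limit, for coefficient functions with at most two values. Exact orthogonality keeps the model size bounded. No fixed degree of approximate orthogonality does so, even with two covariates. The worst case grows polynomially in $k$, and (3) determines its exponent asymptotically as $\rho\to0$. Under (G), the adaptive penalty of Oelker et al. (2012) is selection consistent for each of these designs, so their two proposals can behave very differently.

The lower bound is a worst-case statement. It uses two different effect modifiers and covariates whose distribution depends on them, and $k_0(\rho)$ is very large. It does not describe typical data, nor a search that also merges clusters. We have not determined the exact exponent at a fixed $\rho$, or the exponent for coefficients with more than two values.

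## Appendix

### Notation

Write $\langle a,b\rangle=a^TDb$, with norm $\|\cdot\|$. Orthogonality refers to this inner product unless stated otherwise. The operator $K=D^{-1}\Sigma-I$ is self-adjoint, and $\rho$-orthogonality means $\|K\|\le\rho$. Put $\|a\|_\Sigma^2=\langle a,(I+K)a\rangle$. Different levels of one modifier never occur together. Hence $\|a\|_\Sigma=\|a\|$ whenever $a$ is supported on a single coefficient.

For a model $\mathcal M$, let $\Pi$ be the $\Sigma$-orthogonal projection onto it, and put

$$e=\beta^*-\Pi\beta^*,\qquad g=(I+K)e .$$

Then $R(\mathcal M)=\|e\|_\Sigma^2$ and $g\perp\mathcal M$.

An admissible step adds a unit vector $w\perp\mathcal M$ that is supported on one class. We call it an *admissible direction*. On a cluster, $w$ is two-valued with weighted mean zero. On a zero class, it is a multiple of an indicator. The step changes the fit by $\tau(w-\Pi w)$ and lowers $R$ by its *gain*, where

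$$\tau=\frac{\langle g,w\rangle}{1-\|\Pi w\|_\Sigma^2},\qquad \text{gain}=\frac{\langle g,w\rangle^2}{1-\|\Pi w\|_\Sigma^2}\ge\langle g,w\rangle^2 . \tag{4}$$

For $\rho<1$ we have $(1-\rho)\|\Pi w\|^2\le\|\Pi w\|_\Sigma^2=\langle\Pi w,Kw\rangle$, and so

$$\|\Pi w\|\le\frac{\rho}{1-\rho},\qquad\|\Pi w\|^2_\Sigma\le\frac{\rho^2}{1-\rho}. \tag{5}$$

The admissible directions span $\mathcal M^\perp$. Hence some gain is positive unless $\beta^*\in\mathcal M$.

Along a path we write $R_t,e_t,g_t$ for the quantities belonging to $\mathcal M_t$, and $G_t=R_t-R_{t+1}$. All of them are set to zero for $t\ge T$.

### Proof of Proposition 1

Let $l_n$ be the log-likelihood and $\omega$ the Fisher information for $\eta$ at zero. The score at the truth is $O_p(\sqrt n)$. A Taylor expansion therefore gives, for every $\beta$,

$$\frac{l_n(a_n\beta)-l_n(a_n\beta^*)}{na_n^2}\xrightarrow{\mathbb P}-\frac\omega2\|\beta-\beta^*\|_\Sigma^2 .$$

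By concavity, the convergence is locally uniform (Pollard, 1991), and the supremum over $\mathcal M$ converges to $-\omega R(\mathcal M)/2$.

There are finitely many models. So, with probability tending to one, every best sample step minimizes $R$. While $\beta^*\notin\mathcal M$, this step raises the log-likelihood by an amount of order $na_n^2$, which both criteria accept. Once $\beta^*\in\mathcal M$, all further likelihood ratio statistics are $O_p(1)$, and BIC stops. ∎

### Proof of Proposition 2

Rescale $\beta^*$ so that $\delta^2d_{\min}=1$. Then $R_0\le2\Lambda$. Let $v_t$ be the component of $\beta^*$ orthogonal to $\mathcal M_t$, so that

$$(1-\rho)\|v_t\|^2\le R_t\le(1+\rho)\|v_t\|^2 .$$

On each cluster, $v_t$ is zero or a multiple of one admissible direction. On each zero class, it is a combination of at most two admissible directions with disjoint supports. We call the directions that occur the *targets* at time $t$.

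The targets are orthonormal, and each has squared coefficient at least $1/2$ in $v_t$. Their number $M_t$ thus satisfies $M_t\le t+2p+1$ and $M_t\le2\|v_t\|^2$. By (4) and the Cauchy–Schwarz inequality,

$$R_t=\langle g_t,v_t\rangle\le\|v_t\|(M_tG_t)^{1/2}.$$

Hence, for $t<T$,

$$G_t\ge\frac{(1-\rho)R_t}{t+2p+1},\qquad G_t\ge\frac{(1-\rho)^2}{2}. \tag{6}$$

**(a)** The first inequality in (6) gives $R_t\le C(p)\Lambda t^{-(1-\rho)}$ for $t\ge1$. The second gives $T\le t+2R_t/(1-\rho)^2$. Take $t=\lceil\Lambda^{1/(2-\rho)}\rceil$.

**(b)** Let $\rho\le1/4$, $J=\lceil1/\rho\rceil$ and $M=t+2p+1$, and suppose $M\ge(p+J)J$. We claim that

$$R_{t+M}=O(\rho\ell MG_t). \tag{7}$$

Here and below, implied constants are absolute. We may assume $T>t+M$.

**(i) Comparison with intact targets.** A target of time $t$ is *intact* until its class is first changed. While intact, it remains an admissible direction. Each step changes one class, so $i$ steps destroy at most $i+p$ targets.

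Order the targets by their time of destruction. Divide them into consecutive groups $H_1,\dots,H_J$ of size $s=\lceil M/J\rceil$, where the last groups may be incomplete or empty. Note that $p\le s\le2\rho M$ and $(J-2)s\le M$.

For $1\le j\le J-2$, let $t_j$ minimize $G_i$ over the window $t+(j-1)s\le i<t+js$. All targets in $H_{j+2}$ are intact at time $t_j$. Let $P_j$ be the orthogonal projection onto their span. By (4), $\|P_jg_{t_j}\|^2\le sG_{t_j}$, which is at most the total gain in the window. Intact targets are orthogonal to $\mathcal M_{t_j}$, so $P_je_{t_j}=P_jv_t$. Summing over the windows yields

$$R_t-R_{t+M}\ge\sum_{j=1}^{J-2}\|P_jv_t+P_jKe_{t_j}\|^2 . \tag{8}$$

**(ii) The perturbation.** We use the dyadic argument of Rademacher and Menshov (see Kashin and Saakyan, 1989). Put $f_j=e_{t_j}-e_{t_{j+1}}$ for $j<J-2$, and $f_{J-2}=e_{t_{J-2}}$. Because the models are nested, the $f_j$ are $\Sigma$-orthogonal, with $\sum_j\|f_j\|^2_\Sigma\le R_t$.

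For a dyadic interval $Q$ of indices, let $f_Q=\sum_{i\in Q}f_i$. Each $e_{t_j}=\sum_{i\ge j}f_i$ is a sum of $O(\ell)$ distinct terms $f_Q$. The $P_j$ have mutually orthogonal ranges, and there are $O(\ell)$ dyadic scales. Therefore

$$\sum_j\|P_jKe_{t_j}\|^2\le O(\ell)\sum_Q\sum_j\|P_jKf_Q\|^2\le O(\ell)\,\rho^2\sum_Q\|f_Q\|^2=O(\rho^2\ell^2R_t).$$

**(iii) The first two groups.** By (6), $R_t=O(MG_t)$. Let $P$ project onto the span of $H_1\cup H_2$. Then $Pv_t=Pg_t-PKe_t$, so

$$\|Pv_t\|^2\le4sG_t+O(\rho^2R_t)=O(\rho MG_t).$$

Consequently $\sum_j\|P_jv_t\|^2=R_t+O(\rho MG_t)$. Expand the square in (8), and bound the cross term by (ii) and the Cauchy–Schwarz inequality. This gives $R_t-R_{t+M}\ge R_t-O(\rho\ell MG_t)$, which is (7).

**(iv) Iteration.** The gains from time $t+M$ onwards sum to $R_{t+M}$. By (7), there is a time $t'$ with $t+M\le t'\le t+M+M/\ell$ and

$$G_{t'}\le C_1\rho\ell^2G_t,\qquad t'+2p+1\le(2+1/\ell)M,$$

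where $C_1\ge1$ is absolute. Put $X=\ell-2\log_2\ell-\log_2C_1$, so that $C_1\rho\ell^2=2^{-X}$. For small $\rho$ we have $X>1$.

Start at $t=(p+J)J$, where $G_t\le2\Lambda$, and repeat the passage from $t$ to $t'$. After at most $1+\log_2(16\Lambda)/X$ rounds the gain is below $1/8$. By (6), the path has then ended. Thus $T\le C(p,\rho)\Lambda^\gamma$ with

$$\gamma=\frac{\log_2(2+1/\ell)}{X}\le\frac{1+1/\ell}{X}\le\frac1{X-1}.\qquad∎$$

### Proof of Proposition 3

We prescribe a sequence of splits and then build a design that enforces it. Put

$$\varepsilon=\rho/C_2,\qquad\theta=\varepsilon/C_0,\qquad\varphi=\sqrt\theta,\qquad A=\log_2(1/\theta)=\ell+\log_2(C_0C_2).$$

All implied constants below are absolute, provided $\varepsilon^2\le\theta\le\varepsilon$ and $\varepsilon$ is below an absolute threshold. We may therefore choose $C_0$ large first, and then $C_2\ge C_0$ large.

The covariates will be centered given $(u_1,u_2)$. The intercept, whose true value we take to be zero, is then orthogonal to all other regressors and can be ignored. We drop the common factor $1/k$, so that $\langle\cdot,\cdot\rangle$ is the Euclidean inner product on $\mathbb R^{2k}$.

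**(i) The splits.** Choose an odd integer $L$ such that

$$H=\sum_{1\le h\le L,\ h\text{ odd}}\frac1h\in[\varphi/\varepsilon,\,2\varphi/\varepsilon].$$

Choose an integer $i_0\ge2L$ with $\{(i_0+L)/(i_0-L)\}^{5A}\le2$, and set

$$\nu(i)=\max\Big\{\Big(\frac{i}{5i_0}\Big)^{-A},\Big(\frac{i}{5i_0}\Big)^{-5A}\Big\},\qquad q_i=\Big(\frac{\nu(i+1)}{\nu(i)}\Big)^{1/2}.$$

The function $\nu$ is decreasing and log-convex. Hence $q_i\le1$ and $q_i$ is non-decreasing.

Arrange the positive integers in two binary trees with roots 1 and 2. The children of an odd $i$ are $2i+1$ and $2i+3$. Those of an even $i$ are $2i$ and $2i+2$. A child $l$ of $i$ satisfies $l\ge2i$ and $l\ge\frac43(i+1)$. Since $(4/3)^5>4$, we obtain

$$\nu(l)\le\theta\,\nu(i)\ \text{ always},\qquad\nu(l)\le\theta^2\nu(i+1)\ \text{ if }i<i_0 . \tag{9}$$

For $i\ge i_0$, the values of $\nu$ on $[i-L,i+L]$ differ by a factor of at most 2.

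For $i\le N$ put $m_i=\lceil\nu(i)/(\theta\nu(N))\rceil$, where $N$ is the largest integer for which $3m_1\le k$. For large $k$ we have $N\ge c(\rho)k^{1/A}$.

Let $B_1$ and $B_2$ be the sets of all levels of $u_1$ and $u_2$, each with label 0. For $i=1,\dots,N$, split $B_i$ between the children of $i$. The first child gets $m_i$ levels and the opposite label. The second child gets the remaining levels and the same label. Define $\beta^*$ on each final set to be its label.

These splits are admissible steps. The zero classes are the sets reached from a root through second children only.

By (9), the sum of $m_l$ over the proper descendants of $i$ is $O(\theta m_i)$. So the first child of $i$ loses only a fraction $O(\theta)$ of its levels along its chain of second children, and only such a fraction ever changes label. A root $a$ loses at most $(1+O(\theta))m_a$ levels along its chain. It follows that the construction is possible and that both parts of $B_i$ have at least $m_i$ levels. It also follows that on every cluster the mean of $\beta^*$ is within $O(\theta)$ of the label, and that $m_i/|B_i|=O(\theta)$ if $B_i$ is a cluster.

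Let $w_i$ be the admissible direction of the $i$th split, signed so that $c_i=\langle\beta^*,w_i\rangle>0$. The $w_i$ are orthonormal, and $\beta^*=\sum_{i\le N}c_iw_i$. The vector $c_iw_i$ is the change in the orthogonal projection of $\beta^*$ at the $i$th split. Its two values on $B_i$ differ by $1-O(\theta)$, and

$$c_i^2=(1+O(\theta))m_i,\qquad\|c_iw_i\|_\infty\le1,\qquad\|w_i\|_\infty\le m_i^{-1/2},\qquad\|w_i\|_1\le2m_i^{1/2}. \tag{10}$$

In particular, $c_{i+1}=(1+O(\theta))q_ic_i$, and $c_j\le(1+O(\theta))c_i$ for $j\ge i$.

**(ii) The matrix $K$.** A *link* of weight $a$ between $j$ and $l$ is the matrix $a(w_jw_l^T+w_lw_j^T)$. Let $K$ be the sum of the following links.

1. For $l<N$, link $l$ and $l+1$ with weight $-\varepsilon q_l$.

2. For $l\le N$ with parent $\pi$, link $l$ and $\pi+h$ with weight $-a_l/h$ for each $h\in\mathcal H_\pi$. Here $\mathcal H_\pi=\{1\}$ if $\pi<i_0$. Otherwise $\mathcal H_\pi$ is the set of odd $h$ with $|h|\le L$. The number $a_l$ is defined by
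$$a_l\sum_{h\in\mathcal H_\pi,\ h>0}\frac{c_{\pi+h}}h=c_l . \tag{11}$$

3. For $l\le N$ with grandparent $\pi'$, link $l$ and $\pi'+1$ with a weight $b_l$ such that
$$\langle w_l,(I+K)\beta^*\rangle=0 . \tag{12}$$

The first kind will enforce the order of the splits. The second kind hides the children of the set that is about to be split, and the third kind hides all deeper descendants.

In links of the second and third kind, we call the end other than $l$ a *source* of $l$. By (9) and (10),

$$j\text{ is a source of }l\quad\Longrightarrow\quad j<l\ \text{ and }\ c_l=O(\varphi c_j). \tag{13}$$

The stronger bound $c_l=O(\theta c_j)$ holds for the third kind, and for the second kind when $\pi<i_0$. Hence $a_l=O(\theta)$ if $\pi<i_0$. Otherwise $a_l=O(\varphi/H)=O(\varepsilon)$. In both cases (11) gives $\sum_{h\in\mathcal H_\pi}a_lc_{\pi+h}/|h|=O(c_l)$.

Equation (12) involves $b_l$ and at most four other $b_{l'}$, all with $l'>l$. It can therefore be solved for $l=N,N-1,\dots$ in turn. If these $b_{l'}$ are at most one in absolute value, then (12) gives $|b_l|c_{\pi'+1}=O(c_l)$. By induction, $b_l=O(\theta)$.

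Let $K_{lj}=\langle w_l,Kw_j\rangle$, and let $\bar K_{lj}$ be the sum of the absolute weights of the links between $l$ and $j$. The bounds above, together with $\varepsilon H=O(\varphi)$, give

$$\sum_j\bar K_{lj}=O(\varphi),\qquad\sum_j\bar K_{lj}c_j=O(c_l). \tag{14}$$

By (13), the links in which $l$ is the source contribute only $O(\theta c_l)$ to the second sum.

The spectral norm of $K$ is smaller than (14) suggests. Consider the links of the second kind with $\pi\ge i_0$. Before symmetrization, their matrix arises from a section of a Toeplitz matrix by repeating each row at most twice and scaling row $l$ by $a_l$. The symbol of this Toeplitz matrix has modulus

$$2\Big|\sum_{1\le h\le L,\ h\text{ odd}}\frac{\sin(hx)}h\Big|.$$

This is a partial sum of the Fourier series of a square wave, and is bounded uniformly in $L$ and $x$. These links thus contribute $O(\varepsilon)$ to $\|K\|$. All other links have absolute row sums $O(\varepsilon)$. Hence $\|K\|=O(\varepsilon)$, and $\|K\|\le\rho$ if $C_2$ is large.

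**(iii) The design.** Every link joins an odd and an even index. In the original coordinates, $K$ therefore has non-zero entries only between a level $r$ of $u_1$ and a level $s$ of $u_2$. Denote these entries by $\kappa_{rs}$, and let $|K|$ be the entrywise absolute value of $K$ in these coordinates.

If $l$ lies $d$ generations below $j$, then (9) and (10) give $\langle|w_j|,|w_l|\rangle=O(\varphi^d)$. Vectors of unrelated indices have disjoint supports. So the Gram matrix of the vectors $|w_l|$ has bounded row sums. With (14), this yields $\||K|\|=O(\varphi)<1$.

The vector $\xi=(I-|K|)^{-1}\mathbf 1$ is then positive and satisfies $\xi=|K|\xi+\mathbf 1$. Let $u_1,u_2$ be independent and uniform. Given $(u_1,u_2)=(r,s)$, let $(x_1,x_2)$ be uniform on the centered ellipse with the positive definite covariance matrix

$$\begin{pmatrix}(k|\kappa_{rs}|\xi_s+1)/\xi_r&k\kappa_{rs}\\ k\kappa_{rs}&(k|\kappa_{rs}|\xi_r+1)/\xi_s\end{pmatrix}.$$

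Then $\mathbb E(x_j^2\mid u_j)=1$, and apart from the intercept $\Sigma=(I+K)/k$. The design is $\rho$-orthogonal and satisfies (a).

**(iv) The search chooses $B_i$.** Let $i\le N/3$, and suppose the first $i-1$ steps were the prescribed ones. In the rest of this proof, $e_l$ and $g_l$ denote the coordinates of the current $e$ and $g$ along $w_l$. Both vectors lie in the span of the $w_l$.

For $l\ge i$ we have $e_l=c_l$. For $l<i$ we have $g_l=0$, that is, $e_l=-\sum_jK_{lj}e_j$. By (14), $\max_{l<i}|e_l|=O(\varphi c_i)$. Using each part of (14), we obtain for $l\ge i$

$$g_l=c_l+\sum_{j\ge i}K_{lj}c_j+O\big(\min\{\theta c_i,\varphi c_l\}\big). \tag{15}$$

In particular $g_l=O(c_l)$. The error in (15) vanishes if $l$ has no link to an index below $i$.

The current classes are the sets $B_j$ with $j\ge i$ for which $j$ is a root or has its parent below $i$. They satisfy $j\le2i+1<N$. The restriction $g|_{B_j}$ involves only the coordinates of $j$ and its descendants.

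Let $l$ be at least two generations below $j$. Its parent satisfies $\pi\ge2j$, so its sources of the second kind are at least $\pi/2\ge j$. Its other links also end at indices of at least $j$. Thus (12) and (15) give $g_l=0$. Only $j$ and its children remain, and

$$\big\|g|_{B_j}\big\|^2=g_j^2+O(\theta c_j^2).$$

If $j$ has a source of index at least $i$, then $\|g|_{B_j}\|=O(c_j)=O(\varphi c_i)$ by (13). Otherwise, and in particular for $j=i$, formula (15) gives

$$g_j=c_j\big(1-\varepsilon I(j>i)-\varepsilon q_j^2\big)+O(\theta c_i).$$

Since $q_j\ge q_i$, we conclude that

$$g_i=c_i\big(1-\varepsilon q_i^2+O(\theta)\big),\qquad\big\|g|_{B_j}\big\|\le c_i\big(1-\varepsilon-\varepsilon q_i^2+O(\theta)\big)\quad(j>i).$$

By (4), the direction $w_i$ gains at least $g_i^2$. By (4) and (5), any step within $B_j$ gains at most $(1+O(\varepsilon^2))\|g|_{B_j}\|^2$. Recall that $\varepsilon^2\le\theta=\varepsilon/C_0$. If $C_0$ is large, every optimal step therefore acts on $B_i$.

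**(v) It makes exactly the prescribed split.** Let $l$ be a child of $i$. Its sources of index at least $i$ are precisely those appearing in (11), and their contribution to (15) cancels $c_l$. Hence $g_l=O(\varphi c_l)$.

Let $w$ be the direction of an optimal step. Write the change in the fit as $f+\Delta$, where $f=\tau w$ and $\Delta=-\tau\Pi w$. By (4) and (5), $\|\Delta\|=O(\varepsilon c_i)$.

Keep $\Delta$ fixed, and replace $f$ by any multiple $f'$ of an admissible direction on $B_i$. The resulting fit lies in an admissible extension of the current model. Because $\|f'\|_\Sigma=\|f'\|$, its loss is a constant plus $\|z-f'\|^2$, where

$$z=\sum_{l}\langle g-K\Delta,w_l\rangle\,w_l$$

and $l$ runs over $i$ and its descendants. So $f$ minimizes $\|z-f'\|$.

If $B_i$ is a cluster, $z$ has mean zero, and $f$ is a best approximation to $z$ among all vectors with at most two values on $B_i$. If $B_i$ is a zero class, the same holds with one value fixed at zero. In either case, $f$ must assign to each level $r$ whichever of its values is nearer to the entry $z_r$.

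The coordinate of $z$ along $w_i$ is $(1+O(\varepsilon))c_i$. For a child $l$ of $i$, (14) gives $\langle K\Delta,w_l\rangle=O(\varepsilon c_l)$, so the coordinate along $w_l$ is $O(\varphi c_l)$. Deeper coordinates vanish, since these indices have no links below $i$. By (10),

$$\|z-c_iw_i\|_\infty=O(\varphi),\qquad\|z-c_iw_i\|=O(\varphi c_i).$$

As $c_iw_i$ is itself a candidate for $f'$, we get $\|f-c_iw_i\|=O(\varphi c_i)$. Each prescribed part of $B_i$ has at least $m_i$ levels. So on each part, $f$ takes some value within $O(\varphi)$ of the value of $c_iw_i$ there. These two numbers differ by $1+O(\varphi)$, and they are therefore the two values of $f$.

By the bound in the maximum norm, assignment to the nearer value reproduces the prescribed split. Induction shows that every population path begins with the first $\lfloor N/3\rfloor$ prescribed splits. Since $N\ge c(\rho)k^{1/A}$, this proves (b). ∎

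### Proof of Proposition 4

Consider the first step that separates two such levels $r$ and $s$, say in coefficient $j$. We may assume that $r$ lies in a new cluster with fitted value $b$, while $s$ has fitted value $b'$. The gain is positive, so $b\ne b'$.

Hold all other entries of the fit fixed. As a function of $\beta_{jr}$, the loss is a constant plus a positive multiple of $(\beta_{jr}-z)^2$. The same holds for $\beta_{js}$, with the same $z$. In case (a), $z$ is the common true value. In case (b), the two levels have proportional moment matrices, the same true coefficients and the same fitted values in all other coefficients.

Moving either level to the class of the other gives a vector in an admissible extension of the old model, so it cannot lower the loss. Hence $z=(b+b')/2$.

Now move $s$ into the cluster of $r$. The loss is unchanged. Its derivative with respect to the common value $b$ was zero, and it is now a positive multiple of $b-z\ne0$. A small change in $b$ therefore lowers the loss, which contradicts the optimality of the step. ∎
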